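# POINTWISE CONSISTENCY OF DELTA ESTIMATORS WITH BANDWIDTH MATRICES: THE GAP BETWEEN $L_1$ AND $L\log L/\log\log L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel, histogram and similar density estimators on $\mathbb{R}^d$, with bounded kernels that decay at a polynomial rate of order greater than $d$. They are smoothed by deterministic positive definite matrices $m_n\to0$ with $n\det(m_n)\to\infty$. We prove that such an estimator is either consistent almost everywhere for all densities, or diverges almost everywhere for some density in every Orlicz class not contained in $L\log L/\log\log L$. For $d\ge2$ this threshold is attained, and it begins an infinite scale: for each $k\ge2$, some sequence of matrices has exact consistency class $L\log L/\log_kL$, where $\log_k$ is the $k$-fold logarithm. The same results hold for translation invariant differentiation bases of convex sets. In particular, Stokolos's alternative between $L_1$ and $L\log L$ does not extend to rotated rectangles.

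**Keywords:** Delta Estimators, Bandwidth Matrices, Pointwise Universal Consistency, Differentiation of Integrals, Orlicz Classes.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations with density $f$ with respect to the Lebesgue measure $\lambda$ on $\mathbb{R}^d$, and let $\{m_n\}$ be a deterministic sequence of symmetric positive definite matrices. We consider delta estimators (Whittle, 1958) of the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad K_n(x,z)=\frac{1}{\det(m_n)}\mathbf{K}_{n,x}\left(m_n^{-1}(z-x)\right).$$

Two assumptions are in force throughout.

**(K)** Each $K_n$ is a Borel function. The profiles $\mathbf{K}_{n,x}$ lie in a compact subset of $L_1(\lambda)$, have integral one, and satisfy $|\mathbf{K}_{n,x}(q)|\le\kappa(1+|q|)^{-d-\gamma}$ for some $\kappa,\gamma>0$.

**(S)** $\|m_n\|\to0$ and $n\det(m_n)\to\infty$.

The profiles may take negative values. With $B$ the closed unit ball, the following estimators are covered.

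| **Estimators** | **Profile** $\mathbf{K}_{n,x}$ |
|---|---|
| Kernels (Gaussian, Epanechnikov, higher order) | a fixed function $\mathbf{K}$ |
| Histograms with cells $m_n(k+[0,1)^d)$, $k\in\mathbb{Z}^d$ | indicator of a unit cube containing $0$ |
| Convex windows | normalized indicator of a convex set between $B$ and $dB$ |

With a scalar bandwidth, kernel estimators are consistent at almost every point for every density; see Devroye and Wagner (1979), and Györfi and Kroll (2021) for histograms. Vidal-Sanz (2004) studied this property, *pointwise universal consistency*, for general delta estimators, and characterized the convergence of the bias by a maximal inequality. He also pointed out that an estimator which lacks the property may keep it on a smaller class defined only by integrability, as Fourier series estimators do on $L_p$ for $p>1$. This raises the question of how close to universality an estimator can come without reaching it.

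The question already arises for bandwidth matrices. Example 1 of Vidal-Sanz (2004) asserts universal unbiasedness for general positive definite matrices. However, the Hardy–Littlewood argument used there does not cover windows of arbitrary eccentricity, and the assertion fails when $d\ge2$ (see Example 1 below).

The closest earlier results concern the differentiation of integrals. Planar rectangles with sides parallel to the axes differentiate $L\log L$ (Jessen, Marcinkiewicz and Zygmund, 1935) and no larger Orlicz class (Saks, 1935). Stokolos (1988) proved that a translation invariant family of such rectangles either differentiates $L_1$ or fails on every class $L\varphi(L)$ with $\varphi=o(\log)$. The presence of large families of incomparable rectangles decides which case occurs, and Stokolos (2005) treats higher dimensions. The recent preprint [12] obtains a corresponding alternative, for the halo function, for planar convex bases invariant under both translations and dilations. Intermediate classes were known to occur without translation invariance (Stokolos, 1988). Particular families of rotated rectangles were studied by Moonens (2016) and by D'Aniello, Moonens and Rosenblatt (2020). None of these results covers a general sequence of bandwidth matrices, which has neither fixed axes nor dilation invariance.

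We call $\Psi:[0,\infty)\to[0,\infty)$ a *gauge* if $\Psi(0)=0$ and $\Psi(t)/t$ is nondecreasing. Every finite Young function is a gauge. Let $\mathcal{F}_\Psi$ be the class of densities with $\int\Psi(f)\,d\lambda<\infty$.

**Definition 1** ***Consistency, Divergence and Exact Gauge.*** *The estimator is weakly (strongly) consistent at $f$ if, for almost every $x$, $\widehat f_n(x)\to f(x)$ in probability (almost surely). It diverges at $f$ if, for almost every $x\in\mathbb{R}^d$, there is a subsequence along which $E[\widehat f_n(x)]\to\infty$ and $\widehat f_n(x)\to\infty$ in probability. A gauge $\Phi$ is exact if the estimator is weakly consistent at every $f\in\mathcal{F}_\Phi$ and, for each gauge $\Psi$ with $\liminf_{t\to\infty}\Psi(t)/\Phi(t)=0$, it diverges at some $f\in\mathcal{F}_\Psi$.*

Thus, when $\Phi$ is exact, consistency holds on all of $\mathcal{F}_\Psi$ if and only if $\liminf\Psi/\Phi>0$.

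Write $\log_1=\log$ and $\log_{k+1}=\log\circ\log_k$. For an integer $D\ge1$, define $t_*$ by $\log_{D+1}t_*=4$, and put

$$\Phi_D(t)=t\,\psi_D(t),\qquad \psi_D(t)=\frac{\log t}{\log_{D+1}t}\quad(t\ge t_*),$$

with $\psi_D(t)=\psi_D(t_*)$ for $t<t_*$. Then $\Phi_D$ is a gauge, $\Phi_D(t)\ge t$, and $\Phi_D(2t)\le4\Phi_D(t)$.

We prove two main results under (K) and (S).

- An estimator that is not pointwise universally consistent diverges at some $f\in\mathcal{F}_\Psi$ whenever $\liminf\Psi/\Phi_1=0$ (Theorem 3).
- For all $d\ge2$ and $D\ge1$, there is a sequence of matrices for which $\Phi_D$ is exact, whatever the profiles (Theorem 4).

So neither $L\log\log L$ nor $L(\log L)^a$ with $0<a<1$ is ever an exact class, while infinitely many exact classes lie strictly between $L_1$ and $L\log L$.

The lower bounds use almost periodic functions whose frequencies are retained by some windows and removed by others. This device is familiar in ergodic theory; see Akcoglu et al. (1996). The factor $\log t/\log\log t$ then comes from independent rare events, like the constant $p/\log p$ in Rosenthal's inequality (Johnson, Schechtman and Zinn, 1985). The upper bounds use the chain rule for relative entropy along a martingale. The slopes of our windows form iterated lacunary sets of the kind studied by Sjögren and Sjölin (1981).

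As in Vidal-Sanz (2004), we write $\alpha_n(f)(x)=\int K_n(x,z)f(z)\,dz$, and treat separately the bias term $\alpha_n(f)-f$ and the variation term $\widehat f_n-\alpha_n(f)$. Section 2 constructs functions with large bias. Section 3 proves the matching maximal inequalities. Section 4 handles the variation term and proves the main theorems.

## 2. DIVERGENCE OF THE BIAS TERM

We call $W_n=m_nB$ the $n$-th *window*, and put $\kappa_1=\sup_{n,x}\|\mathbf{K}_{n,x}\|_{L_1}$. The first notion adapts Stokolos's condition on rectangles.

**Definition 2** ***Width.*** *Two windows are $N$-comparable if one of them is contained in $N$ times the other. The sequence $\{m_n\}$ has finite width if, for some integer $N\ge2$, among any $N$ distinct indices there are two with $N$-comparable windows.*

Let $\mathcal{T}_{D,N}$ be the set of words of length $1,\dots,D$ in the alphabet $\{1,\dots,N\}$. We write $|v|$ for the length of $v$, and $v\preceq u$ if $v$ is a prefix of $u$, possibly equal to $u$. Words of length $D$ are called *leaves*.

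**Definition 3** ***Depth.*** *The sequence $\{m_n\}$ has depth at least $D$ if, for every $N\ge2$, there are indices $n_u\ge N$, one for each leaf of $\mathcal{T}_{D,N}$, and vectors $\xi_v\in\mathbb{R}^d$, one for each word, such that*

$$|m_{n_u}\xi_v|\le 1/N\quad\text{if }v\preceq u,\qquad\qquad|m_{n_u}\xi_v|\ge N\quad\text{otherwise.}\tag{1}$$

In other words, a wave of frequency $\xi_v$ is almost constant on the windows of the leaves below $v$, and oscillates rapidly on the windows of the other leaves.

**Lemma 1** *A sequence that does not have finite width has depth at least $1$.*

**Proof.**

Fix $N$, and let $R\ge2N$ be a large integer. There are $R$ indices no two of which have $R$-comparable windows. Keep $N$ of them that are at least $N$, and call their matrices $a_1,\dots,a_N$.

For $i\ne j$ we have $\|a_ja_i^{-1}\|=\|a_i^{-1}a_j\|>R$. Hence some unit vector $e_{ij}$ satisfies $|a_ja_i^{-1}\zeta|\ge R|\langle e_{ij},\zeta\rangle|$ for all $\zeta$. If $R$ is large enough in terms of $N$ and $d$, then for each $i$ the slabs $\{|\langle e_{ij},\zeta\rangle|<N^2/R\}$, $j\neq i$, have too little volume in $B$ to cover it. Take $\zeta_i\in B$ outside these slabs. The vectors $\xi_i=a_i^{-1}\zeta_i/N$ satisfy (1).

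■

Next we show that (1) makes the operators $\alpha_n$ imitate conditional expectations on a product space. Fix positive integers $c_1,\dots,c_D$, and let $\mathcal{V}$ be the set of words of length $1,\dots,D$ whose $r$-th letter is at most $c_r$. Let $\Omega=(\mathbb{R}/\mathbb{Z})^{\mathcal{V}}$, with the uniform probability. For a function $F$ on $\Omega$ and a leaf $u\in\mathcal{V}$, let $F_u$ be obtained from $F$ by integrating out the coordinates $v\not\preceq u$.

For $N\ge\max(2,c_1,\dots,c_D)$, take $n_u$ and $\xi_v$ as in (1). Define a random map $\Theta:\mathbb{R}^d\to\Omega$ by

$$\Theta(z)=\left(\omega_v+\tau_v\langle\xi_v,z\rangle\ \bmod 1\right)_{v\in\mathcal{V}},$$

where the $\omega_v$ and $\tau_v$ are independent and uniform on $[0,1]$. For each $z$, the point $\Theta(z)$ is uniform on $\Omega$.

**Lemma 2** ***Transference.*** *Assume depth at least $D$. For every bounded Borel function $F$ on $\Omega$ and every leaf $u\in\mathcal{V}$,*

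$$\lim_{N\to\infty}\ \sup_xE\left|\alpha_{n_u}(F\circ\Theta)(x)-F_u(\Theta(x))\right|=0.$$

**Proof.**

The expectation is at most $(\kappa_1+1)\|F\|_{L_1(\Omega)}$, and trigonometric polynomials are dense in $L_1(\Omega)$. So it is enough to consider $F(\omega)=\exp(2\pi i\sum_vk_v\omega_v)$ with integers $k_v$. In that case,

$$\alpha_{n_u}(F\circ\Theta)(x)=F(\Theta(x))\int\mathbf{K}_{n_u,x}(q)\,e^{2\pi i\langle\eta,q\rangle}dq,\qquad\eta=\sum_vk_v\tau_v\,m_{n_u}\xi_v.$$

If $k_v=0$ for all $v\not\preceq u$, then $F_u=F$ and $|\eta|\le\sum_v|k_v|/N$. By (K), the integral tends to one uniformly.

Otherwise $F_u=0$, and $k_v\ne0$ for some $v\not\preceq u$. Given all the other variables, the values of $\tau_v$ for which $|\eta|\le R$ form an interval of length at most $2R/N$. Thus $|\eta|\to\infty$ in probability. The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L_1$, and the integral is bounded by $\kappa_1$. Hence its expected modulus tends to zero uniformly in $x$.

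■

Write $Q_s=[-s,s]^d$.

**Proposition 1** ***Small Functions with Large Bias.*** *Assume depth at least $D$, and let $\Psi$ be a gauge with $\liminf\Psi/\Phi_D=0$. Given $s,\Lambda\ge1$ and $\varepsilon>0$, there is $T<\infty$ with the following property. For all large $N$ there are a Borel function $g$ with $0\le g\le T$ and a finite set $J$ of indices $n\ge N$ such that*

$$\int\left(g+\Psi(g)\right)d\lambda\le\varepsilon,\qquad\lambda\left(\left\{x\in Q_s:\max_{n\in J}\alpha_n(g)(x)<\Lambda\right\}\right)\le\varepsilon.\tag{2}$$

**Proof.**

*Step 1) A function on $\Omega$.* Fix $a\ge1$ with $De^{-a}\lambda(Q_s)\le\varepsilon/4$. For large $T$, put $L_r=\log_rT$ and

$$c_r=\left\lfloor\frac{L_r}{DL_{r+1}}\right\rfloor,\qquad r=1,\dots,D.$$

When $T$ is large, $c_r\ge a$ and $\log c_r\le L_{r+1}$. The products telescope, so that

$$c_1\cdots c_r\le\frac{L_1}{DL_{r+1}},\qquad\quad\Gamma:=a^{-D}c_1\cdots c_D\ge(2aD)^{-D}\psi_D(T).$$

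Call a word $v\in\mathcal{V}$ *open* at $\omega\in\Omega$ if $\omega_v\in[0,a/c_{|v|})$, and define

$$F(\omega)=\prod_{v\in\mathcal{V}}\frac{c_{|v|}}{a}\,I_{\{v\text{ is open}\}}.$$

Then $\int F=1$. Also $F\le T$, because $\sum_rc_1\cdots c_r\log c_r\le L_1$.

If all the prefixes of a leaf $u$ are open, then $F_u=\Gamma$. Start from the empty word, and pass repeatedly to the first open child. At the $r$-th step there is no open child with conditional probability $(1-a/c_r)^{c_r}\le e^{-a}$. Therefore

$$\Pr\left(\max_uF_u<\Gamma\right)\le De^{-a}.\tag{3}$$

*Step 2) A function on $\mathbb{R}^d$.* Let $\beta=(\Lambda+2)/\Gamma$, and set

$$g=\beta\,(F\circ\Theta)\,I_{Q_{s+1}},\qquad J=\{n_u:u\text{ a leaf of }\mathcal{V}\}.$$

We have $\beta\le C/\psi_D(T)$, with $C$ independent of $T$. So, for large $T$, $\beta\le1$, $g\le T$ and $\Psi(g)\le g\Psi(T)/T$. Consequently,

$$E\int(g+\Psi(g))\,d\lambda\le C\lambda(Q_{s+1})\left(\frac1{\psi_D(T)}+\frac{\Psi(T)}{\Phi_D(T)}\right).$$

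Fix a large $T$ for which the right side is at most $\varepsilon/3$. This choice does not involve $N$.

For $x\in Q_s$, removing the factor $I_{Q_{s+1}}$ changes $\alpha_{n_u}(g)(x)$ by at most

$$T\kappa\int_{|q|\ge1/\|m_{n_u}\|}(1+|q|)^{-d-\gamma}dq,$$

which is less than one for large $N$. By Lemma 2 and (3),

$$\Pr\left(\max_{n\in J}\alpha_n(g)(x)<\Lambda\right)\le De^{-a}+o(1),$$

uniformly in $x\in Q_s$. Hence, for large $N$, the second quantity in (2) also has expectation at most $\varepsilon/3$. By Markov's inequality, some realization of $\Theta$ satisfies both bounds in (2).

■

## 3. POINTWISE UNBIASEDNESS

Consider the maximal operator of the windows,

$$M(g)(x)=\sup_n\frac1{\lambda(W_n)}\int_{x+W_n}|g|\,d\lambda.$$

Sequences of finite width are handled by a variant of Vitali's covering argument.

**Proposition 2** ***Finite Width.*** *If Definition 2 holds with the integer $N$, then $\lambda(\{M(g)>1\})\le C\|g\|_{L_1}$, where $C$ depends only on $N$ and $d$. Assumption (S) is not needed.*

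**Proof.**

Let $R=N^d$. If $W=mB$ and $W'=m'B$ are $N$-comparable and $\lambda(W)\le\lambda(W')$, then $W\subset RW'$. Only the case $W'\subset NW$ needs checking. There, $m^{-1}m'$ has norm at most $N$ and determinant at least one, so its least singular value is at least $N^{1-d}$.

It suffices to treat finitely many windows, which we take in order of nonincreasing volume. Let $U_n$ be the set of $x$ for which the mean of $|g|$ on $x+W_n$ exceeds one. It is bounded, since $g$ is integrable. For each $n$ in turn, select pairs $(x,n)$ with $x\in U_n$ for as long as possible, subject to $x\notin x'+2RW_{n'}$ for all previously selected $(x',n')$. The process stops, and the selected sets $x+2RW_n$ cover $\bigcup_nU_n$.

Suppose that a selected set $x+W_n$ meets an earlier one $x'+W_{n'}$. Their windows cannot be $N$-comparable, since otherwise $x\in x'+2RW_{n'}$. In particular, $n\ne n'$. Thus no point belongs to $N$ of the selected sets $x+W_n$, and

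$$\lambda\left(\bigcup_nU_n\right)\le(2R)^d\sum_{(x,n)}\int_{x+W_n}|g|\,d\lambda\le(2R)^dN\|g\|_{L_1}.$$

■

We now construct the extremal sequences. Fix $d\ge2$ and $D\ge1$. List the words of $\mathcal{T}_{D,1}$, then those of $\mathcal{T}_{D,2}$, and so on, each tree in dictionary order. Identify each word with its position $v=1,2,\dots$ in this list. The relation $\preceq$ always refers to words of the same tree. The words $u$ with $v\preceq u$ form an interval of integers, denoted by $[v,v^+]$.

Put $w_j=4^{-j^2}$ for $j\ge0$, so that $4w_j\le w_{j-1}$. For $v$ in the $N$-th tree, define

$$\ell_v=\frac1N,\qquad\theta_v=\frac1{\ell_v}\sum_{u\preceq v}w_{u-1}.$$

Write the points of $\mathbb{R}^d$ as $(p,y)\in\mathbb{R}^{d-1}\times\mathbb{R}$, and let

$$R(\ell,\theta,w)=\{(p,y):\ |p|_\infty\le\ell,\ |y-\theta p_1|\le w\}.$$

The set $R_v=R(\ell_v,\theta_v,w_v)$ is the image of $[-1,1]^d$ under the linear map $Z_v(p,y)=(\ell_vp,\ \ell_v\theta_vp_1+w_vy)$. The positive definite matrix $\mu_v=(Z_vZ_v^{\top})^{1/2}$ satisfies $\mu_vB\subset R_v\subset\sqrt d\,\mu_vB$. Our sequence is

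$$m_n=\mu_{v(n)},\qquad v(n)=\left\lceil(\log(n+1))^{1/3}\right\rceil.\tag{4}$$

Every $\mu_v$ occurs in it, and $v(n)\le n$. Words of the $N$-th tree have positions at least $N$, so $\ell_v\theta_v\le2w_{N-1}$ and $\|m_n\|\to0$. Moreover $\det(m_n)=n^{-o(1)}$. Hence (S) holds, and $n\det(m_n)/\log n\to\infty$.

**Lemma 3** *The sequence (4) has depth at least $D$.*

**Proof.**

Work in the $N$-th tree, $N\ge2$, with $\ell=1/N$. Put $\rho_v=(w_{v-1}w_v)^{-1/2}$ and $\xi_v=\rho_v(-\theta_ve_1,1)$. Then

$$|\mu_u\xi_v|=|Z_u^\top\xi_v|=\rho_v\left(\ell^2(\theta_u-\theta_v)^2+w_u^2\right)^{1/2}.$$

If $v\preceq u$, then $w_u\le w_v$ and $\ell|\theta_u-\theta_v|\le\sum_{j\ge v}w_j\le2w_v$. So $|\mu_u\xi_v|\le3\cdot2^{1-2v}\le1/N$.

If $u<v$, then $w_u\ge w_{v-1}$. If $u>v^+$, each prefix of $u$ is either a proper prefix of $v$ or has position greater than $v$. Hence $\ell(\theta_v-\theta_u)\ge w_{v-1}-2w_v\ge w_{v-1}/2$. In both cases $|\mu_u\xi_v|\ge2^{2v-2}\ge N$.

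■

The next theorem is the main estimate. Its proof removes the terms of the slope $\theta_v$ one at a time. Each removal costs a multiplicative factor $G$, and an additive error equal to an entropy increment divided by $\log G$.

**Theorem 1** ***Maximal Inequality below $L\log L$.*** *For the sequence (4), there is $C=C(d,D)$ such that*

$$\lambda(\{M(f)>1\})\le C\int\Phi_D(|f|)\,d\lambda\qquad\text{for all }f\in L_1(\lambda).$$

**Proof.**

Define the averages

$$V_wF(p,y)=\frac1{2w}\int_{-w}^wF(p,y+q)\,dq,\qquad S_vF(p,y)=\frac1{(2\ell_v)^{d-1}}\int_{|q|_\infty\le\ell_v}F(p+q,y+\theta_vq_1)\,dq.$$

Let $A(\ell,\theta,w)F(z)$ be the mean of $F$ on $z+R(\ell,\theta,w)$. Then $A(\ell_v,\theta_v,w)=S_vV_w=V_wS_v$. Write $A_v=A(\ell_v,\theta_v,w_v)$, so that $M(f)\le C\sup_vA_v|f|$.

Let $\Pi_j$ average in the variable $y$ over the intervals $[iw_j,(i+1)w_j)$, $i\in\mathbb{Z}$. These partitions are nested.

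*Step 1) Entropy increments.* For $a,b>0$, let $\phi(a,b)=a\log(a/b)-a+b\ge0$. For every $G\ge e^2$,

$$a\le Gb+\frac2{\log G}\,\phi(a,b),\tag{5}$$

because $a>Gb$ implies $\phi(a,b)\ge a(\log G-1)\ge(a/2)\log G$.

Let $g\ge0$ be bounded and integrable, let $\delta>0$, and put $F=g+\delta$ and $H_j=\int\phi(\Pi_jF,\delta)\,d\lambda$. By Jensen's inequality,

$$0\le H_j\le\int\phi(F,\delta)\,d\lambda\le\int g\log(1+g/\delta)\,d\lambda.$$

Consider the identity $\phi(a,\delta)=\phi(b,\delta)+\phi(a,b)+(a-b)\log(b/\delta)$, with $a=\Pi_jF$, $b=\Pi_iF$ and $i\le j$. Its last term has integral zero on each interval of the $i$-th partition. Therefore

$$\int\phi(\Pi_jF,\Pi_iF)\,d\lambda=H_j-H_i.$$

In particular, $H_j$ is nondecreasing. Define

$$h=\sum_{v\ge1}S_v\left[\phi(\Pi_{v^+}F,\Pi_{v-1}F)\right].$$

Each $S_v$ preserves integrals, and each integer belongs to at most $D$ of the intervals $[v,v^+]$. Hence

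$$\int h\,d\lambda=\sum_v\sum_{j=v}^{v^+}(H_j-H_{j-1})\le D\int g\log(1+g/\delta)\,d\lambda.\tag{6}$$

*Step 2) Removing one term of the slope.* Let $\theta_v^-=\theta_v-w_{v-1}/\ell_v$. This is the slope of the parent of $v$, or zero if $|v|=1$. We claim that, for $w_{v^+}\le w\le w_{v-1}$ and $G\ge e^2$,

$$A(\ell_v,\theta_v,w)F\le16\,G\,A(\ell_v,\theta_v^-,4w_{v-1})F+\frac4{\log G}V_{2w}h.\tag{7}$$

The intervals of length $w_{v^+}$ that meet $[y-w,y+w]$ lie in $[y-2w,y+2w]$, so $V_wF\le2V_{2w}\Pi_{v^+}F$. The intervals of length $w_{v-1}$ that meet $[y-2w,y+2w]$ lie within distance $3w_{v-1}$ of $y$, so $V_{2w}\Pi_{v-1}F\le6V_{3w_{v-1}}F$. With (5), these bounds give

$$V_wF\le12\,G\,V_{3w_{v-1}}F+\frac4{\log G}V_{2w}\left[\phi(\Pi_{v^+}F,\Pi_{v-1}F)\right].$$

Now apply $S_v$. Since $R(\ell_v,\theta_v,3w_{v-1})\subset R(\ell_v,\theta_v^-,4w_{v-1})$, and the ratio of the volumes is $3/4$, we obtain (7).

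*Step 3) Iteration.* If $u$ is the parent of $v$, then $u\le v-1\le u^+$, and so $w_{u^+}\le4w_{v-1}\le w_{u-1}$. Thus (7), for the word $u$, applies to the first term on the right side of (7).

Let $v_1,\dots,v_r=v$ be the prefixes of $v$. Start with $w=w_v$, and use a constant $G_i\ge e^2$ at the word $v_i$. Since $r\le D$, we get

$$A_vg\le C\,G_1\cdots G_D\left(A_v^0g+\delta\right)+C\sum_{i=1}^r\frac{G_{i+1}\cdots G_D}{\log G_i}\,V_{b(v,i)}h.$$

Here $A_v^0=A(\ell_v,0,4w_{v_1-1})$, and the widths $b(v,i)$ depend only on $v$ and $i$.

Suppose now that $g\le2t$, with $t\ge t_*$. Put $L_i=\log_it$, $\delta=1/t$ and $G_i=L_i^{1/2}\ge e^2$. For $1\le j\le D$,

$$(L_{j+1}\cdots L_D)\,L_{D+1}^2\le(\log L_j)^{D+1}\le CL_j.$$

The case $j=1$ gives $G_1\cdots G_D\le C\psi_D(t)$. The case $j=i+1$ gives $G_{i+1}\cdots G_D/\log G_i\le C/L_{D+1}$ for $i<D$, and this bound is immediate for $i=D$. With $\widetilde h=h/L_{D+1}$, and using (6), we conclude that

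$$A_vg\le C\psi_D(t)\left(A_v^0g+\frac1t\right)+C\sum_{i=1}^rV_{b(v,i)}\widetilde h,\qquad\int\widetilde h\,d\lambda\le C\psi_D(t)\int g\,d\lambda.\tag{8}$$

The function $\widetilde h$ does not depend on $v$.

*Step 4) Summation.* Let $f\ge0$. For $k\ge0$, put $t_k=2^kt_*$ and $g_k=fI_{\{t_k<f\le2t_k\}}$, and let $\widetilde h_k$ be the corresponding function in (8). The operators in (8) are linear and do not depend on $k$, and $\sum_k\psi_D(t_k)/t_k<\infty$. Summing over $k$ before taking the supremum over $v$, we obtain

$$\sup_vA_vf\le C_0+C\sup_vA_v^0\left[\Phi_D(f)\right]+C\sup_{w>0}V_wh^*,$$

where $h^*=\sum_k\widetilde h_k$ satisfies $\int h^*\,d\lambda\le C\int\Phi_D(f)\,d\lambda$.

The boxes that define $A_v^0$ have sides parallel to the axes, with lengths nonincreasing in $v$. Their circumscribed ellipsoids are nested, so $\sup_vA_v^0$ is of weak type $(1,1)$ by Proposition 2. The same is true of $\sup_wV_w$, by the one-dimensional Hardy–Littlewood theorem and Fubini's theorem. Hence

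$$\lambda\left(\left\{\sup_vA_vf>C_0+1\right\}\right)\le C\int\Phi_D(f)\,d\lambda.$$

Apply this to a constant multiple of $|f|$, and use $\Phi_D(2t)\le4\Phi_D(t)$.

■

The passage from a maximal inequality to convergence is the usual density argument; compare Vidal-Sanz (2004, Theorems 2 and 3). Put $|\alpha|^M(g)(x)=\sup_n\int|K_n(x,z)||g(z)|\,dz$.

**Proposition 3** ***Convergence of the Bias.*** *Let $\Phi(t)=t$ or $\Phi=\Phi_D$, and assume that*

$$\lambda(\{M(g)>1\})\le C\int\Phi(|g|)\,d\lambda\qquad\text{for all }g\in L_1(\lambda).\tag{9}$$

*Then, for every $f\in\mathcal{F}_\Phi$, we have $\alpha_n(f)\to f$ and $|\alpha|^M(f)<\infty$ almost everywhere.*

**Proof.**

By dilation, the maximal operator $M_i$ of the windows $2^iW_n$ satisfies (9) with the same constant. By (K), $|\alpha|^M(g)\le C\sum_{i\ge0}2^{-i\gamma}M_i(g)$. So, for a suitable constant $C_1$,

$$\lambda(\{|\alpha|^M(g)>C_1\})\le\sum_{i\ge0}\lambda(\{M_i(2^{-i\gamma/2}g)>1\})\le C\sum_{i\ge0}2^{-i\gamma/2}\int\Phi(|g|)\,d\lambda.$$

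As $\Phi$ is doubling, $\lambda(\{|\alpha|^M(g)>\delta\})\le C_\delta\int\Phi(|g|)\,d\lambda$ for each $\delta>0$.

If $g$ is continuous with compact support, then $|\alpha|^M(g)$ is bounded, and $\alpha_n(g)\to g$ everywhere by dominated convergence. Therefore

$$\limsup_n|\alpha_n(f)-f|\le|\alpha|^M(f-g)+|f-g|,\qquad|\alpha|^M(f)\le|\alpha|^M(f-g)+\kappa_1\|g\|_\infty.$$

We can make $\int\Phi(|f-g|)\,d\lambda$ arbitrarily small: truncate $f$, and approximate the truncation in $L_1$ by such functions $g$ with the same bound. Both conclusions follow.

■

## 4. THE VARIATION TERM AND POINTWISE CONSISTENCY

**Proposition 4** ***Consistency.*** *Under the assumptions of Proposition 3, the estimator is weakly consistent at every $f\in\mathcal{F}_\Phi$. It is strongly consistent at these densities if $n\det(m_n)/\log n\to\infty$.*

**Proof.**

By (K),

$$|K_n(x,X_i)|\le\frac{\kappa}{\det(m_n)},\qquad E\left[K_n(x,X_i)^2\right]\le\frac{\kappa}{\det(m_n)}\int|K_n(x,z)|f(z)\,dz.\tag{10}$$

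At a point where $|\alpha|^M(f)(x)<\infty$, Bernstein's inequality gives, for each $\delta>0$,

$$\Pr\left(|\widehat f_n(x)-\alpha_n(f)(x)|>\delta\right)\le2\exp\{-c\,n\det(m_n)\},$$

with $c>0$ independent of $n$. Now use Proposition 3 and, for the second assertion, the Borel–Cantelli lemma.

■

**Theorem 2** ***Divergence Forced by Depth.*** *Assume (K), (S) and depth at least $D$. For every gauge $\Psi$ with $\liminf\Psi/\Phi_D=0$, the estimator diverges at some $f\in\mathcal{F}_\Psi$.*

**Proof.**

Put $T_1=2$. For $s=2,3,\dots$, apply Proposition 1 with

$$\Lambda_s=2^s\Big(s+1+\kappa_1\sum_{i<s}T_i\Big),$$

and with $\varepsilon_s\le2^{-s}$ so small that $\kappa\varepsilon_s\le\det(m_n)$ for all $n\in J_2\cup\dots\cup J_{s-1}$. This determines $T_s$. By (S), we can then take $N$ larger than all previously used indices and so large that

$$n\det(m_n)\ge\kappa\Big(1+\kappa_1\sum_{i\le s}T_i\Big)\qquad\text{for all }n\ge N.\tag{11}$$

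Let $g_s$ and $J_s$ be the resulting function and set of indices.

Define $f=\sum_{s\ge1}2^{-s}g_s$, where $g_1=cI_{[0,1]^d}$ and $c\in[0,2]$ is chosen so that $\int f\,d\lambda=1$. The weights $2^{-s}$ add up to one, so wherever $f(x)$ is finite we have $f(x)\le g_s(x)$ for some $s$. Thus $\Psi(f)\le\sum_s\Psi(g_s)$ almost everywhere, and $f\in\mathcal{F}_\Psi$.

Let $n\in J_s$. The terms of $f$ with $i>s$ contribute at most $\sum_{i>s}2^{-i}\kappa\varepsilon_i/\det(m_n)\le1$ to $\int|K_n(x,z)|f(z)\,dz$. Each term with $i\le s$ contributes at most $\kappa_1T_i$. By (10) and (11), for every $x$,

$$\operatorname{Var}[\widehat f_n(x)]\le1,\qquad\alpha_n(f)(x)\ge2^{-s}\alpha_n(g_s)(x)-1-\kappa_1\sum_{i<s}T_i.$$

By (2) and the Borel–Cantelli lemma, for almost every $x$ and all large $s$ there is $n_s\in J_s$ with $\alpha_{n_s}(g_s)(x)\ge\Lambda_s$. Then $\widehat f_{n_s}(x)$ has mean at least $s$ and variance at most one. Chebyshev's inequality completes the proof.

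■

The two main theorems now follow.

**Theorem 3** ***The Gap Theorem.*** *Assume (K) and (S). Exactly one of the following holds.*

1. *The sequence $\{m_n\}$ has finite width, and the estimator is weakly consistent at every density. It is strongly consistent at every density if also $n\det(m_n)/\log n\to\infty$.*

2. *The sequence does not have finite width, and the estimator diverges at some $f\in\mathcal{F}_\Psi$ for every gauge $\Psi$ such that*

$$\liminf_{t\to\infty}\frac{\Psi(t)\log\log t}{t\log t}=0.$$

**Proof.**

For finite width, use Propositions 2 and 4. Otherwise, use Lemma 1 and Theorem 2 with $D=1$.

■

**Theorem 4** ***A Scale of Exact Classes.*** *Let $d\ge2$ and $D\ge1$. For the sequence (4) and any profiles satisfying (K), the gauge $\Phi_D$, equal to $t\log t/\log_{D+1}t$ for large $t$, is exact. Moreover, consistency on $\mathcal{F}_{\Phi_D}$ is strong. In particular, the threshold in Theorem 3 cannot be improved when $d\ge2$.*

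**Proof.**

Consistency follows from Theorem 1 and Proposition 4. Divergence follows from Lemma 3 and Theorem 2.

■

The second case of Theorem 3 can occur with polynomial bandwidths whose axes converge.

**Example 1** *Let $d=2$, $0<a<b$, $a+b<1$ and $c>0$. Let $\Delta_n=\operatorname{diag}(n^{-a},n^{-b})$, let $O_n$ be the rotation by the angle $n^{-c}$, and put $m_n=O_n\Delta_nO_n^\top$. Under (K), the estimator is pointwise universally consistent if and only if $c\ge b-a$.*

*Indeed, if $c\ge b-a$, the matrices $\Delta_n^{-1}O_n\Delta_n$ and their inverses are bounded. The windows are then within a constant factor of the nested ellipses $\Delta_nB$, and the width is finite.*

*If $c<b-a$, fix $N$ and consider the indices $n,2n,\dots,Nn$. The major semiaxis of each of these windows has a component of order $n^{-a-c}$ along the minor axis of any other. The minor axes have length of order $n^{-b}$. So, for large $n$, no two of the windows are $N$-comparable, and the second case of Theorem 3 applies.*

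Finally, we state the results for the differentiation of integrals. By a *convex basis* we mean a translation invariant family of nonempty bounded open convex sets in $\mathbb{R}^d$ that contains sets of arbitrarily small diameter. It *differentiates* $f$ if, for almost every $x$, the means of $f$ over its members containing $x$ tend to $f(x)$ as their diameters tend to zero.

**Corollary 1** ***Convex Bases.***

1. *A convex basis either differentiates every integrable function or, for each gauge with $\liminf\Psi/\Phi_1=0$, there is $f\in\mathcal{F}_\Psi$ whose means have upper limit $+\infty$ almost everywhere.*

2. *For $d\ge2$ and $D\ge1$, there is a convex basis of rotated rectangular boxes that differentiates all of $\mathcal{F}_\Psi$ if and only if $\liminf\Psi/\Phi_D>0$.*

**Proof.**

By John's ellipsoid theorem, the closure of each member has a translate lying between $mB$ and $d\,mB$, for some positive definite $m$. If the member contains $x$, it is contained in $x+2d\,mB$.

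Suppose that, for some $N\ge2$, any $N$ members of diameter less than $1/N$ include two whose ellipsoids $mB$ are $N$-comparable. A level set of the maximal function over these members is a union of open members, hence of countably many. By Proposition 2, this maximal function is of weak type $(1,1)$. The density argument of Proposition 3 then gives differentiation of $L_1$.

Otherwise, choose for each $N$ a group of $N$ members of diameter less than $1/N$, no two of which have $N$-comparable ellipsoids. List these groups consecutively, repeating terms often enough for (S) to hold. The resulting sequence does not have finite width. The normalized indicators of the convex bodies between $B$ and $dB$ form a compact subset of $L_1$, by Blaschke's selection theorem. So (K) holds, and Theorem 3 gives the first assertion.

For the second, take all translates of the open boxes circumscribed about the ellipsoids $\mu_vB$ of (4), with edges along their principal axes. Theorem 1 and the density argument give differentiation of $\mathcal{F}_{\Phi_D}$. The profiles of the centered boxes are normalized indicators of rotated cubes, which satisfy (K). Theorem 4 gives the converse.

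■

We have not determined whether exact classes other than those of Theorem 4 exist strictly between $L_1$ and $L\log L$. By Theorem 3, any such class is contained in $L\log L/\log\log L$.

## REFERENCES

[1] Akcoglu, M., A. Bellow, R. L. Jones, V. Losert, K. Reinhold-Larsson and M. Wierdl (1996): "The Strong Sweeping Out Property for Lacunary Sequences, Riemann Sums, Convolution Powers, and Related Matters". *Ergodic Theory and Dynamical Systems*, **16**, 207-253.

[2] D'Aniello, E., L. Moonens and J. M. Rosenblatt (2020): "Differentiating Orlicz Spaces with Rare Bases of Rectangles". *Annales Academiae Scientiarum Fennicae Mathematica*, **45**, 411-427.

[3] Devroye, L. and T. J. Wagner (1979): "The $L_1$ Convergence of Kernel Density Estimates". *Annals of Statistics*, **7**, 1136-1139.

[4] Györfi, L. and M. Kroll (2021): "Multivariate Density Estimation from Privatised Data: Universal Consistency and Minimax Rates". arXiv:2107.12649.

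[5] Jessen, B., J. Marcinkiewicz and A. Zygmund (1935): "Note on the Differentiability of Multiple Integrals". *Fundamenta Mathematicae*, **25**, 217-234.

[6] Johnson, W. B., G. Schechtman and J. Zinn (1985): "Best Constants in Moment Inequalities for Linear Combinations of Independent and Exchangeable Random Variables". *Annals of Probability*, **13**, 234-253.

[7] Moonens, L. (2016): "Differentiating along Rectangles, in Lacunary Directions". *New York Journal of Mathematics*, **22**, 933-942.

[8] Saks, S. (1935): "On the Strong Derivatives of Functions of Intervals". *Fundamenta Mathematicae*, **25**, 235-252.

[9] Sjögren, P. and P. Sjölin (1981): "Littlewood-Paley Decompositions and Fourier Multipliers with Singularities on Certain Sets". *Annales de l'Institut Fourier*, **31**, 157-175.

[10] Stokolos, A. M. (1988): "On the Differentiation of Integrals of Functions from $L\varphi(L)$". *Studia Mathematica*, **88**, 103-120.

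[11] Stokolos, A. M. (2005): "Zygmund's Program: Some Partial Solutions". *Annales de l'Institut Fourier*, **55**, 1439-1453.

[12] "Maximal Operators over Convex Bases in the Plane" (2026). Preprint, arXiv:2612.28006.

[13] Vidal-Sanz, J. M. (2004): "Pointwise Universal Consistency of Nonparametric Linear Estimators". Working Paper 04-58, Universidad Carlos III de Madrid.

[14] Whittle, P. (1958): "On the Smoothing of Probability Density Functions". *Journal of the Royal Statistical Society, Series B*, **20**, 334-343.
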